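# Multistage Investments With Finite-Memory Recourse: a Sharp Threshold for Worst-Case Value-at-Risk

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many past returns a policy must read to be of use in the worst-case Value-at-Risk investment model of Topcu, Calafiore and El Ghaoui. Returns are second-order stationary, with positive mean, summable autocovariances and positive spectral density, and the investor starts at the exposure limit. As the horizon $n$ grows, affine policies based on the last $L$ returns have a sharp threshold of order $\sqrt n$, whose constant is given by an extremal problem for band-limited functions. Below the threshold, the unique optimal policy uses no recourse. Above it, recourse removes a fixed fraction of the risk margin. This holds with transaction costs inside or outside the chance constraint. With costs inside, order $\sqrt n$ is also necessary for nonlinear policies of linear growth and bounded mean exposure to remove such a fraction. Without costs, an example with a spectral zero has threshold of order $n^{3/10}$.**

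## I. Introduction

This paper gives lower bounds on the memory needed for multi-period trading in one asset. In the model of [1], returns are known through two moments, and positions are affine functions of earlier returns. One of the two problems posed there maximizes a profit level that is missed with probability at most $\epsilon$ under every distribution with those moments. It leads to semidefinite programs in a full triangular gain matrix. The natural way to reach long horizons is to keep only the last $L$ returns. We determine how far this can be pushed.

Restricted information is a standard device for affine decision rules [2], including in portfolio problems [3], and it often costs little. In stable linear control, logarithmic memory approximates a stabilizing feedback to inverse-polynomial accuracy [4]. In the quadratic-utility problem of [1] without costs, the optimal adjustment is proportional to the one-step linear forecast [1, Remark 1], so an autoregression of order ten needs memory ten.

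Worst-case Value-at-Risk was computed for linear profits in [5] and for quadratic profits in [1], [6]; see [7] for uncertain moments. These are the closest earlier works. They give convex reformulations rather than bounds on memory. Conditions for optimality of affine policies in other distributionally robust control models appear in [8]. We know of no earlier memory lower bound for the present problem.

We find that this problem behaves very differently from the quadratic-utility one. Suppose that returns are stationary with mean $m>0$, summable autocovariances, positive spectral density and long-run variance $\sigma^2$, and that the investor starts at the exposure limit. Then affine recourse becomes useful at memory asymptotic to

$$\frac{K\sigma\sqrt n}{m\sqrt{\epsilon(1-\epsilon)}}.$$

The constant $K\in(0,1]$ depends only on the ratio of the minimum of the spectral density to its value at zero. Below this memory the optimal gain matrix is exactly zero, even for a strongly predictable autoregression. Moving the transaction costs inside the chance constraint only replaces $m$ by the drift net of costs.

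We then examine two ways around the bound. Nonlinear policies of linear growth do not change its order when costs are inside the constraint. Without costs, and for $\sqrt n\ll L\ll n^{2/3}$, they do reduce the risk margin by a factor of exact order $1/\epsilon$. A zero of the spectral density, on the other hand, can change the exponent.

## II. Problem setup

The returns are $y_t=m+\xi_t$, $t=1,\dots,n$, with $m>0$. A law of $\xi$ is *admissible* if it has mean zero and covariance $\Gamma$.

For an even real function $\phi$ of period one, let $T(\phi)$ be the $n\times n$ matrix with entries $\int\phi(\omega)e^{2\pi i(t-s)\omega}d\omega$. Periodic functions are integrated over $[-\frac12,\frac12]$. Note that $\phi\ge0$ implies $T(\phi)\succeq0$. We take $\Gamma=T(S)$ and assume, except in Section VI, that

$$S(\omega)=\sum_k\gamma_ke^{2\pi ik\omega},\qquad \sum_k|\gamma_k|<\infty,\qquad s_0\doteq\min S>0. \tag{1}$$

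Every stable autoregression satisfies (1). Put

$$\sigma^2\doteq S(0),\qquad r\doteq s_0/\sigma^2,\qquad \sigma_n^2\doteq\mathbf 1^T\Gamma\mathbf 1=(1+o(1))\sigma^2n.$$

We normalize the exposure limit to one and start from $u_0=1$. With $g=1+m$ and $u_{n+1}=0$, the profit and cost terms of [1] are

$$\mathcal P=\sum_{t=1}^ny_tu_t,\qquad \mathcal C=c\sum_{t=1}^{n+1}|d_t|,\qquad d_t\doteq u_t-gu_{t-1},$$

where $0\le c<1$. An *affine policy of memory $L$* has the form

$$u=\hat u+H\xi,\qquad |\hat u_t|\le1,\qquad H_{ts}=0\ \text{ unless }1\le t-s\le L.$$

As in [1], only the nominal position is bounded. The case $L=n-1$ is the full class used there.

Fix $0<\epsilon\le\frac12$. The level guaranteed by a payoff $f(\xi)$ is

$$V(f)\doteq\sup\{\mu:\ \mathbf{Prob}\{f<\mu\}\le\epsilon\text{ for every admissible law}\}.$$

We consider two problems:

$$P_2:\ \max\ V(\mathcal P)-\bar{\mathcal C},\qquad\qquad P_3:\ \max\ V(\mathcal P-\mathcal C).$$

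Here $\bar{\mathcal C}$ is any functional of the policy lying between

$$\mathcal C_{lb}=c\sum_t|\mathbf Ed_t|\qquad\text{and}\qquad\mathcal C_{ub}=c\sum_t(\mathbf Ed_t^2)^{1/2}.$$

Thus $P_2$ covers the problem of that name in [1] and both of its semidefinite approximations. In $P_3$ the chance constraint applies to the profit net of costs.

The constant policy $u\equiv1$ has nominal net profit $J_{nom}=(1-c)mn-cg$. The *margin* of a policy is $J_{nom}$ minus its objective value. By the one-sided Chebyshev bound [5], the constant policy has margin

$$\Delta_0=\kappa\sigma_n,\qquad\kappa\doteq\sqrt{(1-\epsilon)/\epsilon}.$$

Let $\Delta(L)$ be the infimum of the margin over affine policies of memory $L$. It is nonincreasing in $L$. In all limits, $m,S,c,\epsilon$ are fixed.

Section III reduces both problems to quadratic payoffs and defines $K$. Section IV proves the threshold. Section V treats nonlinear policies, and Section VI gives the example with a spectral zero. Section VII concludes. The lemmas are proved in the Appendix.

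## III. Quadratic reduction and a spectral constant

### A. Tails and transaction costs

Write $z=(\xi,1)$, $\Omega=\mathbf{diag}(\Gamma,1)$ and $\|z\|_M^2=z^TMz$. Call a random vector $\zeta$ a *tail* if

$$\epsilon\,\mathbf E(v^T\zeta+v_0)^2\le v^T\Gamma v+v_0^2\qquad\text{for all }v,v_0. \tag{2}$$

The next lemma is known. Part (i) is moment duality [9], and part (ii) is the dual form of [1, Lemma 2]; see also [6].

*Lemma 1:* Let $\Gamma\succ0$.

(i) If $f$ is Borel and $\mu<V(f)$, there is $M\succeq0$ with $\mathbf{Tr}\,M\Omega\le\epsilon$ such that $f(\xi)\ge\mu$ whenever $\|z\|_M<1$.

(ii) If $q$ is quadratic, then $V(q)$ is the infimum of $\mathbf Eq(\zeta)$ over all tails. ◁

Summing the trades gives the pathwise identity

$$\mathcal C=cg+cm\sum_{t=1}^nu_t+2c\sum_{t=1}^{n+1}(d_t)_+. \tag{3}$$

Set $m_*=m$ in $P_2$ and $m_*=(1-c)m$ in $P_3$. For an affine policy define $B=-\frac12(H+H^T)$ and

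$$q(\xi)=\big((1-c)m\mathbf 1+\xi\big)^T\hat u+(m_*\mathbf 1+\xi)^TH\xi.$$

Apply (3) to $\hat u$ in $P_2$ and to $u$ in $P_3$. In both cases,

$$\text{objective}\le V(q)-cg. \tag{4}$$

For a converse, let $\hat u=\mathbf 1$. Then

$$q=(1-c)mn+v^T\xi-\xi^TB\xi,\qquad v\doteq\mathbf 1+m_*H^T\mathbf 1.$$

Put $\tilde d_t=d_t-\mathbf Ed_t$. Since $\mathbf Ed_t\le-m$,

$$(d_t)_+\le\frac{\tilde d_t^2}{4m},\qquad \mathcal C_{ub}-\mathcal C_{lb}\le\frac c{2m}\sum_t\mathbf E\tilde d_t^2.$$

Also $\sum_t\mathbf E\tilde d_t^2\le(1+g)^2(\max S)\|H\|_F^2$. By (2), every tail satisfies $\mathbf E\zeta\zeta^T\preceq\Gamma/\epsilon$ and $|v^T\mathbf E\zeta|\le\kappa(v^T\Gamma v)^{1/2}$. Hence Lemma 1(ii) gives, for any $B'\succeq0$ with $B'\succeq B$,

$$\text{margin}\le\kappa\sqrt{v^T\Gamma v}+\frac1\epsilon\mathbf{Tr}\,\Gamma B'+O\big(c\|H\|_F^2\big). \tag{5}$$

The last term is absent in $P_2$ when $\bar{\mathcal C}=\mathcal C_{lb}$.

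### B. The constant $K$

Let $\mathcal T_L$ be the set of polynomials $p(\omega)=\sum_{k=1}^Lh_k\cos2\pi k\omega$. The absence of a constant term reflects strict causality. Define

$$\lambda_L\doteq\inf\Big\{\int Sp_+:\ p\in\mathcal T_L,\ p(0)=1\Big\}$$

and, with $a_-=\max(-a,0)$,

$$K=K(r)\doteq\inf_F\Big\{\int_{\mathbf R}F_++r\Big(\int_{\mathbf R}F\Big)_-\Big\}. \tag{6}$$

Here $F$ ranges over continuous, even, integrable real functions with $F(0)=1$ whose transform $\hat F(t)=\int F(x)e^{-2\pi ixt}dx$ vanishes outside $[-1,1]$.

The function $(\sin\pi x/\pi x)^2$ shows that $K\le1$. The objective in (6) is at least $\min(r,\frac12)\|F\|_1$, and $1=F(0)\le2\|F\|_1$. Thus

$$\tfrac12\min(r,\tfrac12)\le K\le1.$$

Problem (6) is an asymmetric relative of the problem of minimizing $\|F\|_1$, studied by Hörmander and Bernhardsson [10].

*Lemma 2:* Under (1), $L\lambda_L\to K\sigma^2$. Moreover, for each $\delta>0$ there is $C_\delta$ such that, for all large $L$, some $p\in\mathcal T_L$ satisfies

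$$p(0)=1,\qquad|h_k|\le C_\delta/L,\qquad\int Sp_+\le(1+\delta)K\sigma^2/L.\quad◁$$

The number $\lambda_L$ also controls time-varying gains. Let

$$\Psi(B)\doteq\max\{\mathbf{Tr}\,B\Phi:\ 0\preceq\Phi\preceq\Gamma\}.$$

For every policy of memory $L$,

$$\Psi(B)\ge\lambda_L\,\mathbf 1^TB\mathbf 1,\qquad\Psi(B)\ge\tfrac12s_0\|B\|_*, \tag{7}$$

where $\|\cdot\|_*$ is the trace norm. To see the first inequality, note that

$$p_B(\omega)\doteq\sum_{t,s}B_{ts}e^{2\pi i(t-s)\omega}$$

belongs to $\mathcal T_L$ and has $p_B(0)=\mathbf 1^TB\mathbf 1$. The choice $\Phi=T(S\,1_{\{p_B>0\}})$ gives $\mathbf{Tr}\,B\Phi=\int S(p_B)_+$. For the second, take $s_0$ times the projector onto the positive eigenspace of $B$, and use $\mathbf{Tr}\,B=0$.

## IV. Matching bounds for affine recourse

Define

$$L^*\doteq\frac{K\sigma\sqrt n}{m_*\sqrt{\epsilon(1-\epsilon)}}.$$

In the two derivations below, $L\to\infty$ and $L=o(n)$.

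### A. A lower bound on the margin

Let $w=\Gamma\mathbf 1/\sigma_n^2$ and $\Pi=I-w\mathbf 1^T$. By (1), $\mathbf 1^Tw=1$, $\|w\|_\infty=O(1/n)$, and $nw_s\to1$ uniformly for $\sqrt L\le s\le n-\sqrt L$.

Given a policy, let $\Phi$ attain $\Psi(B)$. For $\theta\in[0,1]$ put $\rho=\theta\Delta_0$. Let $\zeta$ have mean $-\rho w$ and covariance $\Pi\Phi\Pi^T/\epsilon$.

This vector is a tail. Indeed, write $v=a\mathbf 1+v'$ with $a=w^Tv$ and $v'=\Pi^Tv$. Then $\mathbf 1^T\Gamma v'=0$. Using Cauchy–Schwarz and $\epsilon(1+\kappa^2)=1$,

$$\begin{aligned}\epsilon\,\mathbf E(v^T\zeta+v_0)^2&=v'^T\Phi v'+\epsilon(v_0-\rho a)^2\\&\le v'^T\Gamma v'+a^2\sigma_n^2+v_0^2=v^T\Gamma v+v_0^2.\end{aligned}$$

We now estimate, uniformly over policies, the three terms of

$$\mathbf Eq(\zeta)=\big((1-c)m\mathbf 1-\rho w\big)^T\hat u-\rho(m_*\mathbf 1-\rho w)^THw-\frac1\epsilon\mathbf{Tr}\,B\Pi\Phi\Pi^T.$$

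*1) The nominal term:* Since $\rho\|w\|_\infty=O(n^{-1/2})$, all coefficients of $\hat u$ are positive for large $n$. The term is at most $(1-c)mn-\rho$, with equality only at $\hat u=\mathbf 1$.

*2) The benefit of recourse:* For $1\le t-s\le L$, write

$$(m_*-\rho w_t)w_s=\frac{m_*}n(1+e_{ts}).$$

Let $\Xi$ be the symmetric matrix with entries $e_{ts}$ on this band and zeros elsewhere. The entries with $\sqrt L\le s\le n-\sqrt L$ are uniformly $o(1)$, so by row sums they form a matrix of operator norm $o(L)$. The other $O(L^{3/2})$ entries are bounded, and have Frobenius norm $O(L^{3/4})$. Thus $\|\Xi\|=o(L)$.

By (7) and Lemma 2, the second term is

$$\frac{\rho m_*}n\big(\mathbf 1^TB\mathbf 1+\mathbf{Tr}\,B\Xi\big)\le\frac{\rho m_*}n\Big(\frac1{\lambda_L}+o(L)\Big)\Psi(B)=(1+o(1))\frac{\theta L}{\epsilon L^*}\Psi(B).$$

*3) The risk created by recourse:* We have $\Phi-\Pi\Phi\Pi^T=wb^T+bw^T$, where

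$$b=\Phi\mathbf 1-\tfrac12(\mathbf 1^T\Phi\mathbf 1)w,\qquad\|b\|_2=O(\sqrt n).$$

Each row of $B$ has at most $2L$ nonzero entries, so $\|Bw\|_2\le\sqrt{2L}\,\|w\|_\infty\|B\|_F$. By (7),

$$\mathbf{Tr}\,B\Pi\Phi\Pi^T=\Psi(B)-2b^TBw\ge\big(1-O(\sqrt{L/n})\big)\Psi(B).$$

Combining these estimates with (4) and Lemma 1(ii), we obtain for every policy

$$\text{margin}\ge\theta\Delta_0+\frac{\Psi(B)}\epsilon\Big[1-o(1)-(1+o(1))\frac{\theta L}{L^*}\Big]. \tag{8}$$

The inequality is strict unless $\hat u=\mathbf 1$.

### B. An upper bound on the margin

Take $p$ from Lemma 2. For $\theta\in[0,1]$, use $\hat u=\mathbf 1$ and $H_{ts}=-\theta h_{t-s}/m_*$. Then $v_s=1-\theta$ for $s\le n-L$, and the other entries of $v$ are bounded. Hence

$$\sqrt{v^T\Gamma v}\le(1-\theta)\sigma_n+O_\delta(\sqrt L),\qquad\|H\|_F^2=O_\delta(\theta^2n/L).$$

Since $B=\theta T(p)/m_*$, we may take $B'=\theta T(p_+)/m_*$. The Fejér means of $S$ converge uniformly and $S\ge s_0$, so

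$$\mathbf{Tr}\,\Gamma T(p_+)=\int p_+\sum_{|k|<n}(n-|k|)\gamma_ke^{2\pi ik\omega}=(1+o(1))\,n\int Sp_+.$$

Substitution in (5) gives

$$\frac{\Delta(L)}{\Delta_0}\le1-\theta+\theta\frac{L^*}L\big(1+\delta+O_\delta(c\theta)+o(1)\big)+O_\delta\big(\sqrt{L/n}\big). \tag{9}$$

We can now state the main result.

*Proposition 1:* Assume (1) and fix $\eta\in(0,1)$. The following hold for both $P_2$ and $P_3$.

(a) For all large $n$ and all $L\le(1-\eta)L^*$, the constant policy is the unique optimal affine policy of memory $L$.

(b) There is $\eta'>0$ such that $\Delta(L)\le(1-\eta')\Delta_0$ for all large $n$ and all $L\ge(1+\eta)L^*$.

(c) If $L\ge L^*$ and $L=o(n^{2/3})$, then $\Delta(L)=\Theta(n/L)$. If in addition $c=0$, or the problem is $P_2$ with $\bar{\mathcal C}=\mathcal C_{lb}$, then

$$\Delta(L)=(1+o(1))\frac{K\sigma^2n}{\epsilon mL}.\quad◁$$

*Proof.* For (a), it suffices to take $L=\lfloor(1-\eta)L^*\rfloor$. With $\theta=1$ the bracket in (8) is positive. By (7), $\Psi(B)>0$ unless $H=0$. Every policy other than the constant one therefore has margin greater than $\Delta_0$.

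For (b), take $L=\lceil(1+\eta)L^*\rceil$ and $\delta=\eta/3$ in (9). Fix $\theta>0$ so small that the term $O_\delta(c\theta)$ is at most $\eta/3$.

For (c), use $\theta=(1-\delta)L^*/L$ in (8) and $\theta=1$ in (9). Here $\sqrt{L/n}=o(L^*/L)$, and $\delta$ is arbitrary. □

*Remark 1:* The proof shows where the threshold comes from. Increasing the position after poor returns cancels linear risk, which has order $\sqrt n$. It also creates a concave quadratic exposure, and (7) shows that no choice of gains makes the cost of that exposure smaller than order $n/L$. Both effects are linear in the gain, which is why even a small amount of recourse is harmful below $L^*$.

## V. Nonlinear recourse

We now consider $P_3$ over a larger class. Each $u_t$ may be any Borel function of $(\xi_s)_{s\in W_t}$, where $W_t\subseteq\{1,\dots,t-1\}$ is any set of at most $L$ dates chosen in advance. We require that $u_t$ grow at most linearly, and that $|\mathbf Eu_t|\le1$ under every admissible law. For affine policies this is the constraint $|\hat u_t|\le1$. Let $\Delta^{nl}(L)$ be the infimum of the margin over this class.

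Lemma 1(ii) no longer applies, so we need a distribution lying entirely inside the ellipsoid of Lemma 1(i). The next lemma supplies it.

*Lemma 3:* Assume (1), and let $M\succeq0$ with $\mathbf{Tr}\,M\Omega\le1$. Consider a graph on $\{1,\dots,n\}$ of degree at most $k$, whose edges carry numbers $|R_{ts}|\le R$. There is a finitely supported, zero-mean vector $\zeta$ such that:

1) $\mathbf E\zeta_t\zeta_s=R_{ts}$ on edges, and $\mathbf E\zeta_t\zeta_s=0$ for all other $t\ne s$;

2) $\mathbf E\zeta\zeta^T\preceq2kRI$;

3) $\|\zeta\|_\infty^2+\|(\zeta,0)\|_M^2\le2kR(1+1/s_0)$ at every point of its support. ◁

*Proposition 2:* Assume (1) and consider $P_3$. If $L=o(\sqrt n)$, then $\Delta^{nl}(L)=(1-o(1))\Delta_0$. Moreover, there is $c_1>0$, depending only on $m,c,S$, such that for all large $n$ and all $L\ge1$,

$$\Delta^{nl}(L)\ge c_1\min\{\Delta_0,\ n/L\}.\quad◁$$

*Proof.* Constants $C$ depend only on $m,c,S$. Fix a policy and $\mu<V(\mathcal P-\mathcal C)$, and take $M$ from Lemma 1(i).

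First, $\mathbf Eu_t\le1$ under every zero-mean law on $\mathbf R^{W_t}$ with covariance $\Sigma\preceq\Gamma_{W_t}$. To see this, mix such a law, with weight $1-\alpha$, with a centered Gaussian of covariance $(\Gamma_{W_t}-(1-\alpha)\Sigma)/\alpha$. The mixture extends to an admissible law by linear regression with independent residuals. By linear growth, the Gaussian contributes $O(\sqrt\alpha)$ to $\mathbf Eu_t$. Let $\alpha\to0$.

Fix $\delta\in(0,1)$ and $\rho\in(0,\Delta_0]$. Let $D$ be the set of dates lying in more than $L/\delta$ of the sets $W_t$, so that $|D|\le\delta n$. Let $a$ be $\rho w$ with its entries in $D$ replaced by zero. Since $w^T\Gamma^{-1}w=\sigma_n^{-2}$,

$$\|a\|_\infty\le\frac{C\rho}n,\qquad\mathbf 1^Ta\ge(1-C\delta)\rho,\qquad\sqrt{a^T\Gamma^{-1}a}\le(1+C\sqrt\delta)\frac\rho{\sigma_n}.$$

Apply Lemma 3 to the edges $\{t,s\}$ with $s\in W_t\setminus D$, taking $R_{ts}=(m_*-a_t)a_s$ and $k=\lceil2L/\delta\rceil$. For large $n$ we can take $kR\le C\tau$, where $\tau\doteq\rho L/(\delta n)$. The vector $\xi^*=\zeta-a$ satisfies

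$$\mathbf E(m_*+\xi_t^*)\xi_s^*=0\qquad\text{for all }s\in W_t. \tag{10}$$

Suppose that $\tau\le\tau_0$, a small constant depending only on $m,c,S$. For large $n$ we then have $|\xi_t^*|\le m_*/2$, and the second moment matrix of $\xi^*_{W_t}$ is at most

$$(C\tau+L\|a\|_\infty^2)I\preceq\tfrac13s_0I.$$

Reweight the law of $\xi^*$ by the density $(m_*+\xi^*_t)/(m_*-a_t)$, which lies in $[0,3]$. By (10), $\xi^*_{W_t}$ then has mean zero, and its covariance is at most $s_0I\preceq\Gamma_{W_t}$. Hence $\mathbf E(m_*+\xi_t^*)u_t\le m_*-a_t$. Summing over $t$ and using (3),

$$\mathbf E(\mathcal P-\mathcal C)(\xi^*)\le J_{nom}-(1-C\delta)\rho. \tag{11}$$

Finally, $zz^T\preceq(z^T\Omega^{-1}z)\Omega$ for $z=(-a,1)$. The triangle inequality gives, throughout the support,

$$\|(\xi^*,1)\|_M\le\Big[\epsilon+(1-\epsilon)(1+C\sqrt\delta)^2\frac{\rho^2}{\Delta_0^2}\Big]^{1/2}+C\sqrt\tau. \tag{12}$$

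If this is less than one, the left side of (11) is at least $\mu$. The margin is then at least $(1-C\delta)\rho$.

When $L=o(\sqrt n)$, take $\rho=\theta\Delta_0$ with any $\theta<1$, and then $\delta$ small. Since $\tau\to0$, the first claim follows.

For the second claim, fix $\delta$ with $C\sqrt\delta\le\frac12$, and take $\rho=\min\{\Delta_0/3,\ c_0n/L\}$. The bracket in (12) is at most $5/8$, and $\tau\le c_0/\delta$. A sufficiently small $c_0$ completes the proof. □

The constant $c_1$ does not depend on $\epsilon$, whereas the affine margin in Proposition 1(c) is proportional to $1/\epsilon$. This difference is real.

*Proposition 3:* Assume (1), $c=0$, $L/\sqrt n\to\infty$ and $L=o(n^{2/3})$. Then $\Delta^{nl}(L)\le(1+o(1))\sigma^2n/(mL)$, and this is achieved using the last $L$ returns. Consequently, for large $n$,

$$\frac{K-o(1)}\epsilon\le\frac{\Delta(L)}{\Delta^{nl}(L)}\le\frac C\epsilon,$$

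where $C$ depends only on $m$ and $S$. ◁

*Proof.* Fix $k\ge2$. Put $b=\lfloor L/(k+1)\rfloor$, $N=\lfloor n/b\rfloor$ and $\beta=mb$. For $1\le j\le N$, let $X_j$ be the sum of $\xi_t$ over the $j$th block of $b$ periods. Set $X_j=0$ for other $j$. Define

$$A_j=\sum_{i=1}^{k-1}\frac{2(k-i)}{k(k-1)}X_{j-i},\qquad Q_j=\frac{(X_{j-1}+\dots+X_{j-k})^2}{k(k-1)}.$$

The weights in $A_j$ sum to one. Expanding the squares gives $\sum_{j\le N+k}Q_j\ge\sum_jX_jA_j$.

Throughout block $j$, hold the position

$$1-\frac{A_j}\beta+\frac{1+1/k}{\beta^2}\big(\min(Q_j,\beta^2)-\mathbf EQ_j\big).$$

Hold one in any remaining periods. The numbers $\mathbf EQ_j$ depend only on $\Gamma$. This policy has memory at most $L$ and linear growth, and $\mathbf Eu_t\in[1-o(1),1]$.

By Chebyshev's inequality, the event $\max_j|X_j|\le\beta/(k+1)$ fails with probability $O(n/L^2)$, uniformly over admissible laws. On this event $Q_j\le\beta^2$, and $(1+1/k)(\beta+X_j)$ lies in $[\beta,(1+2/k)\beta]$. Therefore

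$$\mathcal P\ge mn+\Big(\sum_t\xi_t-\sum_{j\le N}A_j\Big)-\frac1\beta\sum_{j>N}Q_j-\frac{1+2/k}\beta\sum_{j\le N}\mathbf EQ_j.$$

The term in parentheses involves only the last $L$ returns, with bounded coefficients, so it has variance $O(L)$. The next term has mean $O(1)$ and constant sign. Both are $o(n/L)$ in probability, uniformly over admissible laws.

Since $\mathbf EQ_j\le(1+o(1))\sigma^2b/(k-1)$, the margin is at most

$$(1+o(1))\frac{(1+2/k)(k+1)}{k-1}\cdot\frac{\sigma^2n}{mL}.$$

Let $k\to\infty$. The bounds on the ratio follow from Propositions 1(c) and 2. □

## VI. Example

We show that the positivity assumption in (1) cannot be dropped. Fix an integer $\nu\ge1$, and let

$$S(\omega)=\sigma^2\cos^{2\nu}(\pi\omega).$$

For $\nu=1$, this describes $\xi_t=\frac\sigma2(x_t+x_{t-1})$ with white noise $x$. The matrix $\Gamma$ is still positive definite, so Section III-A applies.

*Proposition 4:* For this $S$, let $c=0$ and $\alpha=3/(6+4\nu)$.

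(a) There is $c_2>0$ such that $\Delta(L)\ge\Delta_0-O(n^{-1/2})$ whenever $L\le c_2n^\alpha$.

(b) For each $\eta>0$ there is $C_\eta$ such that $\Delta(L)\le\eta\Delta_0$ for all large $n$ and all $L\ge C_\eta n^\alpha$. ◁

*Proof of (a).* It suffices to take $L=\lfloor c_2n^\alpha\rfloor$. Let $N=n+\nu$. Since $\gamma_k=0$ for $|k|>\nu$,

$$\Gamma_{ts}=\frac1N\sum_{j=0}^{N-1}S(j/N)e^{2\pi ij(t-s)/N}.$$

Given a policy, put $p=p_B$. Let $\Phi$ be the part of this sum with $j\ne0$ and $p(j/N)>0$. Then $0\preceq\Phi\preceq\Gamma-\sigma^2\mathbf 1\mathbf 1^T/N$.

With $a=\kappa\sigma/\sqrt N$, a vector of mean $-a\mathbf 1$ and covariance $\Phi/\epsilon$ satisfies (2), by Cauchy–Schwarz. For large $n$, the objective is therefore at most

$$(m-a)n+a(m-a)p(0)-\frac\Lambda\epsilon,\qquad\Lambda\doteq\frac1N\sum_{j\ne0}(Sp_+)(j/N). \tag{13}$$

We claim that $\Lambda\ge c_3L^{-1-2\nu/3}p(0)$, with $c_3>0$ depending only on $\nu$ and $\sigma$. We may assume that $p(0)=1$. Put $A=\|p\|_\infty$.

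If $A\le L^{4\nu/3}$, use $p'(0)=0$ and Bernstein's inequality $\|p''\|_\infty\le(2\pi L)^2A$. They give $p\ge\frac12$ for $|\omega|\le L^{-1-2\nu/3}/(2\pi)$. This interval is much longer than $1/N$, and $S\to\sigma^2$ on it. The claim follows.

Suppose instead that $A>L^{4\nu/3}$. As $N>2L$, the Fourier coefficients of $p$ are averages over the grid $j/N$. In particular $p$ has grid average zero, and each of its other $2L$ coefficients is at most twice the grid average of $p_+$ in modulus. That average is therefore at least $A/(4L)$.

For large $n$, the point zero and the points within $1/(32L)$ of $\frac12$ contribute at most $A/(8L)$ to it. At all other points $S\ge\sigma^2(16L)^{-2\nu}$. Thus $\Lambda\ge\sigma^2(16L)^{-2\nu}A/(8L)$, which proves the claim.

For small $c_2$, the claim bounds (13) by $(m-a)n$. Hence $\Delta(L)\ge\kappa\sigma n/\sqrt{n+\nu}$, while $\Delta_0\le\kappa\sigma\sqrt n$. □

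*Proof of (b).* Take an even integer $\ell\sim C'n^\alpha$, and set

$$G(\omega)=\Big(\frac{\sin\pi\ell\omega}{\ell\sin\pi\omega}\Big)^{2\nu+2},\qquad A=\ell^{4\nu/3}.$$

Then $G(0)=1$, $G(\frac12)=0$ and $\int G=\Theta(1/\ell)$. The bound $G\le\min\{1,(2\ell|\omega|)^{-2\nu-2}\}$ gives

$$\int G\sin^{2j}\pi\omega=O(\ell^{-2j-1}),\qquad0\le j\le\nu.$$

Define

$$p(\omega)=G(\omega)(1-A\ell^2\sin^2\pi\omega)+\beta G(\omega-\tfrac12),$$

where $\beta=O(A)$ is chosen so that $\int p=0$. Then $p\in\mathcal T_{(\nu+1)\ell}$, $p(0)=1$, $\|p\|_1=O(A/\ell)$ and $\sum_k|h_k|=O(A)$. The first summand is at most one, and is positive only on a set of length at most $1/(\ell\sqrt A)$. Hence

$$\int Sp_+=O\big(\ell^{-1}A^{-1/2}+A\ell^{-2\nu-1}\big)=O(\ell^{-1-2\nu/3}).$$

Fix a Lipschitz function $\chi:\mathbf R\to[0,1]$ that vanishes outside $(0,1)$ and equals one on $[\delta,1-\delta]$. With $\chi_t=\chi(t/n)$, use

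$$\hat u=\mathbf 1,\qquad H_{ts}=-\chi_th_{t-s}\chi_s/m.$$

Then $v_s=1-\chi_s^2+O_\delta(A\ell/n)$. Since $A\ell/n\to0$, we get $v^T\Gamma v\le(2\delta+o(1))\sigma^2n$.

Take $B'=DT(p_+)D/m$, where $D=\mathbf{diag}(\chi_t)$. For $|k|\le\nu$, summing over all integers $t$,

$$\sum_t\chi_t\chi_{t+k}=\sum_t\chi_t^2-\tfrac12\sum_t(\chi_{t+k}-\chi_t)^2=\sum_t\chi_t^2-O_\delta(1/n).$$

It follows that $m\,\mathbf{Tr}\,\Gamma B'\le n\int Sp_++o(1)$. Now (5) gives

$$\frac{\Delta((\nu+1)\ell)}{\Delta_0}\le\sqrt{2\delta}+O\big((C')^{-1-2\nu/3}\big)+o(1).$$

Choose $\delta$ small and $C'$ large. □

Thus averaging white noise over two periods leaves the long-run variance unchanged, yet lowers the required memory from order $n^{1/2}$ to order $n^{3/10}$.

## VII. Conclusions

For stationary returns satisfying (1), the Value-at-Risk programs of [1] cannot be truncated to a short window without losing all benefit of recourse. We located the critical window, including its constant, with costs inside or outside the chance constraint. For the net-profit problem, nonlinear policies of linear growth and bounded mean exposure need the same order of memory to remove a fixed fraction of the margin.

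Memory here means the number of returns on which a position depends. A recursive filter with a small internal state can depend on the whole past, and the bounds do not exclude it. We have not found a closed form for $K(r)$, or the best constants for nonlinear policies.

## Appendix

*Preliminaries.* We use two standard results. Moment duality [9] states that, for $\Omega\succ0$ and a Borel set $\mathcal B$,

$$\sup_{\text{admissible laws}}\mathbf{Prob}(\mathcal B)=\min\{\mathbf{Tr}\,M\Omega:\ z^TMz\ge1_{\mathcal B}(\xi)\text{ for all }\xi\}.$$

The S-lemma [11, Appendix B] concerns quadratic functions $f_0,f_1$, with $f_1$ positive somewhere. If $f_0\ge0$ wherever $f_1\ge0$, then $f_0\ge\tau f_1$ everywhere for some $\tau\ge0$.

*Proof of Lemma 1.* Part (i) is moment duality with $\mathcal B=\{f<\mu\}$.

For (ii), let $\mu_0$ be the infimum over tails. If an admissible law gave $\{q<\mu_0\}$ probability greater than $\epsilon$, conditioning on that event would give a tail with $\mathbf Eq<\mu_0$. Hence $V(q)\ge\mu_0$.

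Conversely, let $\mu<V(q)$ and take $M$ from (i). The open ellipsoid contains $\xi=0$, and $q\ge\mu$ on its closure. The S-lemma gives $q-\mu\ge\tau(1-\|z\|_M^2)$. Every tail has $\mathbf E\|(\zeta,1)\|_M^2\le1$, so $\mu_0\ge\mu$. □

*Proof of Lemma 2.* Let $F$ be feasible in (6), and put

$$P_L(\omega)=\frac1L\sum_{|k|\le L}\hat F(k/L)e^{2\pi ik\omega}.$$

Comparing Fourier coefficients shows that $P_L(\omega)=\sum_jF(L(\omega+j))$ almost everywhere. Therefore

$$L\int S(P_L)_+\le\int_{\mathbf R}S(x/L)F_+(x)\,dx\to\sigma^2\int_{\mathbf R}F_+.$$

Also $P_L(0)\to\int\hat F=1$.

Fix a nonnegative cosine polynomial $G$ with $\int G=1$ and $\int SG$ arbitrarily close to $s_0$. A symmetrized Fejér kernel centered at a minimizer of $S$ will do. For large $L$, the polynomial $p=P_L-\hat F(0)G/L$ belongs to $\mathcal T_L$. Its coefficients are $O(1/L)$, $p(0)\to1$, and

$$\limsup_L L\int Sp_+\le\sigma^2\int_{\mathbf R}F_++\Big(\int_{\mathbf R}F\Big)_-\int SG.$$

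Dividing by $p(0)$ proves the second assertion, and shows that $\limsup L\lambda_L\le K\sigma^2$.

For the reverse inequality, take $p_L\in\mathcal T_L$ with $p_L(0)=1$, along a subsequence on which $L\int S(p_L)_+\to\liminf L\lambda_L$. Since $\int p_L=0$ and $S\ge s_0$, we have $\|p_L\|_1=O(1/L)$. The coefficients of $p_L$ are then $O(1/L)$, so the functions $F_L(x)=p_L(x/L)$ are uniformly bounded and uniformly Lipschitz.

A further subsequence converges locally uniformly, and as tempered distributions, to an even function $F$ with $F(0)=1$ and spectrum in $[-1,1]$. Fatou's lemma shows that $F$ is integrable. For fixed $R$, the identity $\int_{-L/2}^{L/2}F_L=0$ implies

$$L\int S(p_L)_+\ge\int_{-R}^RS(x/L)(F_L)_+\,dx+s_0\Big(\int_{-R}^RF_L\Big)_-.$$

Letting $L\to\infty$ and then $R\to\infty$ gives $\liminf L\lambda_L\ge K\sigma^2$. □

*Proof of Lemma 3.* Greedy coloring splits the edges into $2k$ matchings, some possibly empty. Choose one uniformly at random. On each of its edges, with independent fair signs, set

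$$\zeta_s=\pm\sqrt{2k|R_{ts}|},\qquad\zeta_t=\operatorname{sign}(R_{ts})\zeta_s.$$

Set all other coordinates to zero. This symmetric vector satisfies 1), and 2) follows by row sums.

Let $\varphi(\zeta)=\|\zeta\|_\infty^2+\|(\zeta,0)\|_M^2$. Since $I\preceq\Gamma/s_0$, its mean satisfies $\bar\varphi\le2kR(1+1/s_0)$. If $\bar\varphi=0$, we are done. Otherwise, reweight the law by $\varphi/\bar\varphi$ and replace $\zeta$ by $\zeta\sqrt{\bar\varphi/\varphi(\zeta)}$. Symmetry and all second moments are preserved, and $\varphi$ now equals $\bar\varphi$ throughout the support. This proves 3). □
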